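\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\one}{\vect{1}}
\newcommand{\lL}{\vect{L}}
\newcommand{\eE}{\vect{E}}
\newcommand{\mM}{\vect{M}}
\newcommand{\ve}{\vect{e}}
\newcommand{\vu}{\vect{u}}
\newcommand{\vy}{\vect{y}}
\newcommand{\vz}{\vect{z}}
\newcommand{\vw}{\vect{w}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ravg}{\mathsf{avg}}
\newcommand{\ee}{\operatorname{e}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{exmp}{Example}

\title{A Short Proof of the Tracking Bound for Dynamic Active Average Consensus under Uniform Bounds on the Total Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
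This paper gives a short, self-contained proof of the tracking error bound of Chung and Kia for their continuous-time dynamic active weighted average consensus algorithm over a connected undirected graph. We assume that the total weight of the agents stays between two positive constants, as it does for every finite or compact family of modes. The original statement leaves this condition unwritten, and two examples show that it is false if either bound is simply omitted. The proof consists of one Cauchy--Schwarz inequality, one completed square, and the variation of constants formula. It needs no dwell time and gives explicit constants. For weights that are only bounded above, we also show that the internal dynamics is uniformly exponentially stable exactly when the total weight is persistently exciting.
\end{abstract}

\section{Introduction}
We give an elementary proof of the main theorem of Chung and Kia~\cite[Theorem 3]{CK} on dynamic active weighted average consensus. In this problem, a changing subset of the agents of a network measures time-varying signals, and every agent has to track the weighted average of the current measurements. The theorem bounds the tracking error of a proportional-integral algorithm by three terms, which come from the initial condition, the switchings, and the rate of change of the signals.

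The difficulty lies in proving that the switched error dynamics is uniformly exponentially stable. The argument in~\cite{CK} starts from a Lyapunov function whose derivative is only negative semi-definite. It then applies LaSalle's principle to each mode, turns invariance into observability by a theorem of Artstein~\cite{Art}, and concludes with Hespanha's invariance theorem for switched systems~\cite{Hes}. This route uses an average dwell time and does not produce values for the constants.

A second route comes from optimization, since the algorithm is a time-varying quadratic instance of the primal-dual flow of~\cite{WE}, with a feedforward term. Qu and Li~\cite[Lemma 2 and Appendix A]{QL} construct a strict Lyapunov function with a cross term for primal-dual flows. It is valid for all Hessians between two positive multiples of the identity; see also~\cite[Corollary 4]{LZN}. Together with a lower bound such as Lemma~\ref{lem::coercive} below, their result already makes the dwell time unnecessary, and it is the most direct earlier route that we know. However, it is verified through a Schur complement estimate for a block matrix, closed by four separate matrix inequalities.

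In this paper, the verification is a single completed square. We add to the energy of the error dynamics a multiple of the squared sum of its two states. The idea of such a term is not ours. We take it from Kia, Cort\'es and Mart\'inez~\cite[proof of Theorem 6]{KCM}, who treat a related algorithm in which every local cost is strongly convex, a condition that would exclude passive agents. A combination of the two states is also used in~\cite{GC}. Our observation is that, for the algorithm of~\cite{CK}, the added square creates only one indefinite term, and this term carries the same matrix as the dissipation of the energy. We use no lemma of~\cite{CK} and no external stability theorem, and we obtain the same inequality with explicit constants and without a dwell time.

One hypothesis needs care. In~\cite{CK}, the weight matrices range over a family on which no uniform bounds are stated. We assume that the total weight is bounded above and away from zero, which covers every finite or compact family. Section~\ref{sec::weights} shows that the theorem is false if either bound is omitted, even with a unit dwell time. It also shows that, for bounded weights, our estimate covers every switching signal for which the error dynamics is uniformly exponentially stable.

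\section{Notations and Preliminaries}\label{sec::prelim}
We write $\|\cdot\|$ for the Euclidean norm and its induced operator norm, $\one\in\real^N$ for the vector of ones, and $\one^\perp$ for its orthogonal complement. Local variables $p^1,\dots,p^N$ are stacked into the vector $\vect{p}$.

Throughout, $\GG$ is a connected undirected graph on $\VV=\{1,\dots,N\}$, $N\geq2$, with adjacency weights $\mathsf{a}_{ij}=\mathsf{a}_{ji}\geq0$. Its Laplacian is given by $(\lL\vect{p})^i=\sum_j\mathsf{a}_{ij}(p^i-p^j)$. This matrix is symmetric, satisfies $\lL\one=\vect{0}$, and has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$. Hence $\lL$ maps $\one^\perp$ bijectively onto itself, and
\begin{equation}\label{eq::gap}
\vect{p}^\top\lL\vect{p}\geq\lambda_2\Big(\|\vect{p}\|^2-\frac{(\one^\top\vect{p})^2}{N}\Big),\qquad \vect{p}\in\real^N.
\end{equation}

Estimates of the following type are well known; compare \cite[Proposition 3.6]{EXTRA} and~\cite[Lemma 2]{Yi}.

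\begin{lem}\label{lem::coercive}
Let $\eE=\operatorname{Diag}(\eta^1,\dots,\eta^N)$ with $0\leq\eta^i\leq\bar\eta$, and set
\begin{equation}\label{eq::mu_eps}
\mu=\frac1N\sum_{i=1}^N\eta^i,\qquad \epsilon=\frac{\lambda_2}{\lambda_2+\bar\eta}.
\end{equation}
Then, $\vect{p}^\top(\eE+\lL)\vect{p}\geq\epsilon\mu\|\vect{p}\|^2$ for all $\vect{p}\in\real^N$.
\end{lem}
\begin{proof}
Let $S=\sum_i(\eta^i+\lambda_2)(p^i)^2\geq\lambda_2\|\vect{p}\|^2$. The Cauchy--Schwarz inequality gives $(\one^\top\vect{p})^2\leq S\sum_i(\eta^i+\lambda_2)^{-1}$. Thus, by~\eqref{eq::gap},
\begin{align*}
\vect{p}^\top(\eE+\lL)\vect{p}&\geq S-\frac{\lambda_2}{N}(\one^\top\vect{p})^2\\
&\geq\frac SN\sum_{i=1}^N\frac{\eta^i}{\eta^i+\lambda_2}\geq\epsilon\mu\|\vect{p}\|^2.\qedhere
\end{align*}
\end{proof}

\section{Problem Definition}\label{sec::problem}
We recall the setting of~\cite{CK}. Agent $i\in\VV$ has a reference signal $r^i(t)$ and a weight $\eta^i(t)\geq0$. It is active when $\eta^i(t)>0$ and passive otherwise, and at least one agent is active at each time. Every agent should track
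\[
\ravg(t)=\frac{\sum_{i}\eta^i(t)\,r^i(t)}{\sum_{i}\eta^i(t)}.
\]

Let $\eE(t)=\operatorname{Diag}(\eta^1(t),\dots,\eta^N(t))$, and let $\mu(t)$ be the mean weight, as in~\eqref{eq::mu_eps}. The switching times $0=t_0<t_1<\cdots$ are finite in number on each bounded interval. On each $[t_k,t_{k+1})$, the matrix $\eE$ is constant and $\vect{r}$ coincides with a locally absolutely continuous function on $[0,\infty)$. This includes the piece-wise $\mathcal{C}^1$ signals used in~\cite{CK}. A dot denotes the ordinary derivative, which exists almost everywhere, and suprema of derivatives may be read as essential suprema. We write $\Delta f_k=f(t_k)-f(t_k^-)$ for the jump of a signal $f$ at $t_k$.

We place no restriction on the rate of switching. Our assumption concerns only the values of the weights.

\begin{assump}\label{assump::weights}
There are $\bar\eta,\mu_0>0$ such that $\eta^i(t)\leq\bar\eta$ and $\mu(t)\geq\mu_0$ for all $i\in\VV$ and $t\geq0$.
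\end{assump}

This assumption holds whenever $\eE(t)$ ranges over a finite or compact set of nonzero matrices. In particular, it is automatic for weights in $\{0,1\}$.

\section{Continuous-Time Dynamic Active Average Consensus}\label{sec::CT}
In vector form, the algorithm of~\cite{CK} is
\begin{subequations}\label{eq::alg}
\begin{align}
\dot{\vect{x}}&=-\eE(\vect{x}-\vect{r})-\lL\vect{x}-\lL\vect{v}+\eE\dot{\vect{r}},\\
\dot{\vect{v}}&=\lL\vect{x},
\end{align}
\end{subequations}
where $\vect{x}$ and $\vect{v}$ are locally absolutely continuous. Following~\cite{CK}, we set
\[
\vw=\eE(\vect{r}-\ravg\,\one),\quad \ve=\vect{x}-\ravg\,\one,\quad \vy=\lL\vect{v}-\vw.
\]
The definition of $\ravg$ gives $\one^\top\vw=0$. Therefore, $\vz=(\ve,\vy)$ lies in $\XX=\real^N\times\one^\perp$. Substituting in~\eqref{eq::alg} and using the continuity of $\vect{x}$ and $\vect{v}$, we obtain
\begin{equation}\label{eq::error}
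\dot{\vz}=\vect{A}(t)\vz+\vect{d}(t),\qquad
\Delta\vz_k=-\begin{bmatrix}\Delta\ravg_k\one\\ \Delta\vw_k\end{bmatrix},
\end{equation}
where
\[
\vect{A}=\begin{bmatrix}-(\eE+\lL)&-\vect{I}\\ \lL^2&\vect{0}\end{bmatrix},\qquad
\vect{d}=\begin{bmatrix}\eE\dot{\vect{r}}-\dot{\ravg}\,\one\\ -\dot{\vw}\end{bmatrix}.
\]
The space $\XX$ is invariant under $\vect{A}(t)$ and contains $\vect{d}(t)$ and $\Delta\vz_k$. Let $\Phi(t,\tau):\XX\to\XX$ be the transition operator of the internal dynamics $\dot{\vz}=\vect{A}(t)\vz$. The transition matrix in~\cite{CK} represents this operator in an orthonormal basis of $\XX$, so the two have the same norm. The constants in~\cite[Theorem 3]{CK} are any $\kappa_s,\lambda_s>0$ for which
\begin{equation}\label{eq::ues}
\|\Phi(t,\tau)\|\leq\kappa_s\ee^{-\lambda_s(t-\tau)},\qquad t\geq\tau\geq0.
\end{equation}
The next result supplies them.

\begin{lem}\label{lem::decay}
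Let $\GG$ be a connected undirected graph, and suppose that $0\leq\eta^i(t)\leq\bar\eta$ for all $i$ and $t$. Let $\epsilon$ be as in~\eqref{eq::mu_eps} and $\kappa=\sqrt3\,\max\{1,\lambda_N\}/\min\{1,\lambda_2\}$. Then, for $t\geq\tau\geq0$,
\begin{equation}\label{eq::decay}
\|\Phi(t,\tau)\|\leq\kappa\exp\Big(-\frac{\epsilon^2}{6}\int_\tau^t\mu(s)\,\mathrm{d}s\Big).
\end{equation}
\end{lem}
\begin{proof}
Write $\mM=\eE+\lL$ and $\vy=\lL\vu$ with $\vu\in\one^\perp$. The internal dynamics becomes
\[
\dot{\ve}=-\mM\ve-\lL\vu,\qquad \dot{\vu}=\lL\ve.
\]
Consider
\[
W=\|\ve\|^2+\|\vu\|^2,\qquad V=W+\epsilon\|\ve+\vu\|^2.
\]
Since $0<\epsilon\leq1$, we have $W\leq V\leq3W$. From $\dot W=-2\ve^\top\mM\ve$ and $\dot{\ve}+\dot{\vu}=-\eE\ve-\lL\vu$, we get
\begin{align*}
-\dot V&=2\ve^\top\mM\ve+2\epsilon\big(\ve^\top\mM\vu+\vu^\top\lL\vu+\ve^\top\eE\ve\big)\\
&=\ve^\top\mM\ve+\epsilon\,\vu^\top(2\lL-\epsilon\mM)\vu\\
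&\quad+(\ve+\epsilon\vu)^\top\mM(\ve+\epsilon\vu)+2\epsilon\,\ve^\top\eE\ve.
\end{align*}
The last two terms are non-negative. Because $\vu\in\one^\perp$, inequality~\eqref{eq::gap} gives
\[
\epsilon\,\vu^\top\mM\vu\leq\epsilon(1+\bar\eta/\lambda_2)\,\vu^\top\lL\vu=\vu^\top\lL\vu.
\]
Hence, by Lemma~\ref{lem::coercive} and $\lambda_2\geq\epsilon\bar\eta\geq\epsilon\mu$,
\[
-\dot V\geq\epsilon\mu\|\ve\|^2+\epsilon\lambda_2\|\vu\|^2\geq\epsilon^2\mu W\geq\frac{\epsilon^2\mu}{3}V.
\]
The function $V$ does not depend on the mode, so it is continuous across the switchings. Integration yields $W(t)\leq3W(\tau)\exp(-\frac{\epsilon^2}{3}\int_\tau^t\mu)$. Finally, $\lambda_2\|\vu\|\leq\|\vy\|\leq\lambda_N\|\vu\|$ implies
\[
\min\{1,\lambda_2\}\sqrt W\leq\|\vz\|\leq\max\{1,\lambda_N\}\sqrt W,
\]
and~\eqref{eq::decay} follows.
\end{proof}

We can now prove the theorem of Chung and Kia. Part~(b) is their inequality, for every admissible pair of constants, and part~(a) shows that such a pair exists.

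\begin{thm}\label{thm::main}
Let $\GG$ be a connected undirected graph, and let the signals be as in Section~\ref{sec::problem}.

(a) Under Assumption~\ref{assump::weights}, inequality~\eqref{eq::ues} holds with
\begin{equation}\label{eq::constants}
\kappa_s=\sqrt3\,\frac{\max\{1,\lambda_N\}}{\min\{1,\lambda_2\}},\qquad
\lambda_s=\frac{\mu_0\lambda_2^2}{6(\lambda_2+\bar\eta)^2}.
\end{equation}

(b) For any $\kappa_s,\lambda_s>0$ that satisfy~\eqref{eq::ues} and any $\vect{x}(0),\vect{v}(0)\in\real^N$, the solution of~\eqref{eq::alg} satisfies, for all $i\in\VV$ and $t\geq0$,
\begin{align}
|x^i(t)&-\ravg(t)|\leq\kappa_s\ee^{-\lambda_st}
\left\|\begin{bmatrix}\vect{x}(0)-\ravg(0)\one\\ \lL\vect{v}(0)-\vw(0)\end{bmatrix}\right\|\nonumber\\
&+\kappa_s\sum_{0<t_k\leq t}\ee^{-\lambda_s(t-t_k)}
\left\|\begin{bmatrix}\Delta\ravg_k\one\\ \Delta\vw_k\end{bmatrix}\right\|\nonumber\\
&+\frac{\kappa_s}{\lambda_s}\sup_{0\leq\tau\leq t}
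\left\|\begin{bmatrix}\eE(\tau)\dot{\vect{r}}(\tau)-\dot{\ravg}(\tau)\one\\ -\dot{\vw}(\tau)\end{bmatrix}\right\|.\label{eq::bound}
\end{align}
\end{thm}
\begin{proof}
Part (a) is Lemma~\ref{lem::decay} with $\mu\geq\mu_0$. For part (b), fix $t$. By~\eqref{eq::error}, the function $\tau\mapsto\Phi(t,\tau)\vz(\tau)$ is piece-wise absolutely continuous, with derivative $\Phi(t,\tau)\vect{d}(\tau)$ and jumps $\Phi(t,t_k)\Delta\vz_k$. Therefore,
\begin{align*}
\vz(t)=\Phi(t,0)\vz(0)&+\sum_{0<t_k\leq t}\Phi(t,t_k)\Delta\vz_k\\
&+\int_0^t\Phi(t,\tau)\vect{d}(\tau)\,\mathrm{d}\tau.
\end{align*}
Take norms and apply~\eqref{eq::ues}. Since $\int_0^t\ee^{-\lambda_s(t-\tau)}\mathrm{d}\tau\leq1/\lambda_s$ and $|x^i(t)-\ravg(t)|\leq\|\vz(t)\|$, we obtain~\eqref{eq::bound}.
\end{proof}

The constants~\eqref{eq::constants} do not depend on the switching times. Frequent switching can enlarge the sum in~\eqref{eq::bound}, but it cannot destabilize the internal dynamics. In the excluded case $N=1$, we have $\Phi(t,\tau)=\exp(-\int_\tau^t\mu)$, and the same proof gives~\eqref{eq::bound} with $\kappa_s=1$ and $\lambda_s=\mu_0$. Lastly, Lemma~\ref{lem::decay} with a constant $\eE\neq\vect{0}$ shows that every mode is Hurwitz on $\XX$. This is the only stability property that the discrete-time and containment results of~\cite{CK} take from the continuous-time analysis, so they can rest on Lemma~\ref{lem::decay} as well.

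\section{The Role of the Bounds on the Weights}\label{sec::weights}
The proof of Theorem~\ref{thm::main} is complete, and this section only examines its hypothesis. We first show that neither half of Assumption~\ref{assump::weights} can be omitted.

In both examples, $N=2$, $\mathsf{a}_{12}=1/2$ and $\vect{r}\equiv\vect{0}$. Both agents are always active and the weights switch at the integers, so all the hypotheses stated in~\cite{CK} hold, including the dwell time. Since $\ravg\equiv0$ and $\vw\equiv\vect{0}$, inequality~\eqref{eq::bound} with any $\kappa_s,\lambda_s>0$ would force $\vect{x}(t)$ to decay exponentially.

\begin{exmp}[No lower bound]
Let $\eE=2^{-k-1}\vect{I}$ on $[k,k+1)$, $\vect{x}(0)=\one$ and $\vect{v}(0)=\vect{0}$. Then, $x^i(t)=\exp(-\int_0^t\mu)\geq\ee^{-1}$ for all $t$, and~\eqref{eq::bound} fails.
\end{exmp}

\begin{exmp}[No upper bound]
Let $g(t)=g_k=(k+3)^2$ on $[k,k+1)$, and $\eE=(g-1)\vect{I}$. Then, $\vect{x}=(a,-a)$ and $\vect{v}=(b,-b)$ solve~\eqref{eq::alg} when
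\[
\dot a=-ga-b,\quad \dot b=a,\quad a(0)=0,\quad b(0)=1.
\]
The quantity $a^2+b^2$ is non-increasing, so $|a|,|b|\leq1$. The function $b+a/g$ starts at $1$, has derivative $-b/g$, and has a jump of size at most $1/g_{k-1}-1/g_k$ at time $k$. Summing these changes and using $|a/g|\leq1/g$, we find
\[
b(t)\geq1-\sum_{k\geq0}\frac1{g_k}-\frac1{g_0}\geq1-\frac12-\frac19>\frac13.
\]
Integrating $b=-\dot a-ga$ over $[k,k+1]$ now gives
\[
\frac13\leq(2+g_k)\max_{[k,k+1]}|a|.
\]
Thus, $x^1=a$ does not decay exponentially, and~\eqref{eq::bound} fails.
\end{exmp}

For bounded weights, Lemma~\ref{lem::decay} identifies all the signals for which the constants in~\eqref{eq::ues} exist. The criterion is the persistence of excitation condition familiar from adaptive control~\cite{MN}.

\begin{lem}\label{lem::pe}
Let $\GG$ be a connected undirected graph, and suppose that $0\leq\eta^i(t)\leq\bar\eta$ for all $i$ and $t$. Then,~\eqref{eq::ues} holds for some $\kappa_s,\lambda_s>0$ if and only if there are $T,\delta>0$ such that
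\begin{equation}\label{eq::pe}
\int_\tau^{\tau+T}\mu(s)\,\mathrm{d}s\geq\delta,\qquad\tau\geq0.
\end{equation}
In that case, the tracking bound~\eqref{eq::bound} holds.
\end{lem}
\begin{proof}
Condition~\eqref{eq::pe} implies $\int_\tau^t\mu\geq\delta(t-\tau)/T-\delta$. Hence,~\eqref{eq::decay} gives~\eqref{eq::ues}, and Theorem~\ref{thm::main}(b) applies.

Conversely, suppose that~\eqref{eq::ues} holds, and choose $T>0$ with $\kappa_s\ee^{-\lambda_sT}\leq1/2$. The constant function $\vz=(\one,\vect{0})$ solves $\dot{\vz}=\vect{A}\vz+(\eE\one,\vect{0})$, and $\|\eE\one\|\leq N\mu$. Variation of constants on $[\tau,\tau+T]$ yields
\[
\sqrt N\leq\frac{\sqrt N}{2}+\kappa_sN\int_\tau^{\tau+T}\mu(s)\,\mathrm{d}s.
\]
This is~\eqref{eq::pe} with $\delta=1/(2\kappa_s\sqrt N)$.
\end{proof}

We do not classify the unbounded weight signals for which~\eqref{eq::ues} holds. Theorem~\ref{thm::main}(b) applies to all of them.

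\section{Conclusion}
We proved the continuous-time tracking bound of Chung and Kia by completing one square in the derivative of a strict Lyapunov function. The proof applies to connected undirected graphs whenever the total weight stays between two positive constants. It requires no dwell time and gives explicit constants. Neither bound on the total weight can be omitted, but the lower one can be relaxed to persistence of excitation.

\end{document}
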